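# How Much Communication Can FedPD Skip? Sharp Thresholds for Adaptivity to Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning algorithm FedPD saves communication by skipping each aggregation with probability $p$. Its original analysis predicts that, at a fixed stepsize $\eta$ and a fixed accuracy, $p$ may tend to one as the heterogeneity $\delta$ of the data tends to zero. We show that this prediction is false and find the law that replaces it. On $L$-smooth non-convex problems there is a critical probability $p_c=(1-2\eta L)/(1-\eta^2L^2)$, independent of $\delta$. Up to and including $p_c$, the worst-case long-run error is $O(\delta^2)$, and for $\eta L\le 1/3$ we determine it up to absolute constants. Above $p_c$ it is infinite for every $\delta>0$. With bounded gradients it becomes $\delta^{\theta+o(1)}$, for an explicit exponent $\theta$ that falls from $2$ to $0$, and past a second threshold it no longer vanishes with $\delta$. We obtain the thresholds and the exponent for general schedules with i.i.d. gaps. Random and periodic skipping turn out not to be interchangeable, either for FedPD or for FedAvg.

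## 1 Introduction

In federated learning, $N$ agents train one model with the help of a server, and communication is usually the scarce resource. The more alike their data are, the less the agents should need to talk. Zhang, Hong, Dhople, Yin and Liu [1] built this intuition into FedPD, a primal-dual method that skips each aggregation with probability $p$. They state a linear-logarithmic law for it. To reach accuracy $\epsilon$ under heterogeneity $\delta$, one may take $p$ proportional to $\epsilon/\delta^2$ when this ratio is small, and $1-p$ of order $1/\log(\epsilon/\delta^2)$ when it is large. We ask what the true law is.

**Problem Formulation.** The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. We always assume A1–A3, and we say when A4 is used.

- **A1.** Each $\nabla f_i$ is $L$-Lipschitz.
- **A2.** The gap $D_0=f(x^0)-\inf f$ is finite.
- **A3 ($\delta$-non-i.i.d. data).** $\|\nabla f_i(x)-\nabla f(x)\|\le\delta$ for all $i,x$.
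- **A4 (bounded gradients).** $\|\nabla f_i(x)\|\le G$ for all $i,x$.

Throughout, $a=\eta L\in(0,1)$, so the local problems below are strongly convex.

> **Algorithm 1: FedPD [1], with exact local solves.** Set $x^0_{0,i}=x^0$ and $\lambda_i^0=0$. In round $r=1,2,\dots$, each agent computes
> $$x_i^r=\arg\min_x\Big\{f_i(x)+\langle\lambda_i^{r-1},x\rangle+\tfrac1{2\eta}\|x-x_{0,i}^{r-1}\|^2\Big\},\qquad \lambda_i^r=\lambda_i^{r-1}+\tfrac1\eta(x_i^r-x_{0,i}^{r-1}).$$
> Let $x_0^r=\frac1N\sum_i(x_i^r+\eta\lambda_i^r)$. If the round **communicates**, set $x^r_{0,i}=x_0^r$. If it is **skipped**, set $x^r_{0,i}=x_i^r+\eta\lambda_i^r$; the average $x_0^r$ is then only virtual.

A *schedule* communicates in rounds $r_j=\tau_1+\dots+\tau_j$, where the gaps $\tau_j$ are i.i.d. copies of a positive integer variable $\tau$ with finite mean. The *coin* of [1] has $\Pr(\tau=k)=(1-p)p^{k-1}$. The *clock* has $\tau\equiv R$. As in [1], we measure
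$$\mathrm{Err}_T=\frac1T\sum_{r=1}^T\mathbb E\|\nabla f(x_0^r)\|^2 .$$
The *error floor* $\mathcal E(\delta)$ is the supremum of $\limsup_T\mathrm{Err}_T$ over all $d$, $N$, $x^0$ and all problems satisfying A1–A3. We write $\mathcal E(\delta,G)$ when A4 is also imposed.

**Questions to address.**

**Q1 (saving).** What is the largest $p$ with $\mathcal E(\delta)\le\epsilon$?

**Q2 (schedule).** At a given communication frequency, does it matter whether a coin or a clock decides?

**Q3 (assumptions).** How do the answers change when the gradients are bounded?

**Related Works.** Without skipping, FedPD is a form of Douglas–Rachford splitting, whose tight non-convex stepsize range $\eta<1/(2L)$ is due to Themelis and Patrinos [2]. Its successors FedDyn, FedDR and FedADMM [3, 4, 5] analyze the sampling of agents, in which idle agents do not move. We know of no earlier lower bound for the skipping rule of FedPD.

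Coins are widely used in place of fixed local loops. Gorbunov et al. [6] analyze both choices in one convex framework. ProxSkip [7] uses a coin to accelerate communication, and it has a non-convex analysis [8]. These works give sufficient conditions for convergence. The lower bounds for FedAvg in [9, 10] and the exact bias formulas in [11] concern convex losses. Patel et al. [12] prove non-convex lower bounds for a whole class of algorithms, which do not locate the stability boundary of a given method.

Two ideas come from other fields. The moment condition defining our exponent is the one in the Kesten–Goldie theory of random affine recursions [13, 14], which has been used to explain heavy tails in SGD [15, 16]. A critical probability for second moments also appears in Kalman filtering with lost observations [17]. Here the dynamics are nonlinear and chosen by an adversary, and we prove what we need directly.

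**Table 1.** Error floor of FedPD with the coin, for $a\le1/3$. The quantities $p_c$, $p_0$ and $\theta$ are defined in (1) and (3). The bound of [1] is stated for $a<(\sqrt5-1)/4$.

| Range of $p$ | Stated in [1] | $\mathcal E(\delta)$ | $\mathcal E(\delta,G)$ as $\delta\to0$ |
|---|---|---|---|
| $[0,p_c]$ | $O(\delta^2)$ | $\Theta\big(a^2p(p+a)\delta^2/(1-p)^2\big)$ | $O(\delta^2)$ |
| $(p_c,p_0]$ | $O(\delta^2)$ | $\infty$ | $G^2(\delta/G)^{\theta+o(1)}$ |
| $(p_0,1)$ | $O(\delta^2)$ | $\infty$ | $\Theta(G^2)$ |

**Our Main Contributions.** We show that one random variable, the *gain* of a gap, decides whether and how fast the error floor vanishes with $\delta$ (Theorem 1). For the coin we determine the floor up to absolute constants, including at the critical point, beyond which it jumps to infinity (Theorem 2). We then show that a clock combined with a reset of the dual variables does obey a logarithmic law, and we find its exact constant (Theorem 3). Finally, FedAvg driven by a coin has a sharp threshold of its own (Claim 3.1).

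## 2 Addressing Open Questions

We begin with what cannot be done. Define
$$p_c=\frac{1-2a}{1-a^2},\qquad R_c=\frac{\log a}{\log(1-a)},\qquad p_0=1-\frac1{R_c}. \tag{1}$$
Both claims below are proved in Appendix B.

**Claim 2.1.** *Use the coin with $p>p_c$. For every $\delta>0$ and every $\epsilon>0$, however large, there is a problem satisfying A1–A3, with $N=d=2$, on which $\liminf_T\mathrm{Err}_T>\epsilon$.*

*Remark 1.* Theorem 1, Case II, of [1] states that $\mathrm{Err}_T\le CD_0/T+C(p)\delta^2$ for all $p<1$, with constants that do not depend on the losses. Exact solves meet the stopping rule of [1] at every tolerance, so Claim 2.1 disproves that statement for $p>p_c$. Our proof counts only communicating rounds, so the convention for $x_0^r$ in skipped rounds is irrelevant.

Two steps in the proof in [1] fail. A bound on the expected disagreement between agents is squared and used as a bound on its second moment. An exponent equal to the round index is then replaced by the mean gap $1/(1-p)$. ∎

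Claim 2.1 concerns an average, which rare long gaps can dominate. A clock has no such gaps. Yet past its own threshold it fails in a stronger sense.

**Claim 2.2.** *Use the clock with $R>R_c$. For every $\delta>0$ and $\epsilon>0$ there is a problem satisfying A1–A3, with $N=2$ and $d=3$, on which $\|\nabla f(x_0^r)\|^2>\epsilon$ in every round.*

*Remark 2.* The mechanism is simple. After a skipped round, each agent takes a proximal step on its own loss. Where the curvature is $-L$, this multiplies the disagreement by $1/(1-a)$. A communication does not erase the disagreement, because the dual variables carry a fraction $a$ of it forward. The heterogeneity only seeds this process and has no effect on its growth rate. ∎

## 3 The Skipping Law of FedPD

### 3.1 The Gain of a Schedule

Remark 2 suggests defining the gain of a gap and its critical exponent by
$$\Gamma=a(1-a)^{-\tau},\qquad \theta=\sup\{t\ge0:\ \mathbb E\,\Gamma^t\le1\}\in[0,\infty]. \tag{2}$$
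By Jensen's inequality and Fatou's lemma, $\theta\ge2$ if and only if $\mathbb E\Gamma^2\le1$. Also, $\mathbb E\log\Gamma>0$ if and only if $\mathbb E\tau>R_c$, and in that case $\theta=0$. For the coin and $t>0$, summing a geometric series gives
$$\mathbb E\,\Gamma^t\le1\iff p\le\frac{(1-a)^t-a^t}{1-a^t}. \tag{3}$$
The right side equals $p_c$ at $t=2$ and tends to $p_0$ as $t\to0$. For $p_c<p<p_0$, the exponent $\theta$ is the positive $t$ that gives equality.

### 3.2 Convergence and Complexity Analysis

**Theorem 1.** *Take any schedule for which $\Gamma$ is not identically $1$.*

***Case I)** If $\theta\ge2$, then $\mathbb E\Gamma<1$ and*
$$\mathrm{Err}_T\le\frac1{1-a}\Big(\frac{2D_0}{\eta T}+\frac{18\,\delta^2}{a^3(1-\mathbb E\Gamma)}\Big).$$

***Case II)** If $\theta<2$, then $\mathcal E(\delta)=\infty$ for every $\delta>0$, and*
$$\mathcal E(\delta,G)=G^2(\delta/G)^{\theta+o(1)}\qquad\text{as }\delta/G\to0 .$$

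***Case III)** If moreover $\mathbb E\tau>R_c$, then $\mathcal E(\delta,G)\ge cG^2$ for every $\delta>0$, where $c>0$ depends only on $a$ and the schedule.*

The proof is in Appendices A and B. Case I includes the critical case $\mathbb E\Gamma^2=1$, where the second moment of the disagreement no longer contracts. The error stays bounded there because smoothness is a shared budget: curvature that biases the average gradient is unavailable for amplifying the disagreement (Lemma 2).

**Theorem 2.** *Use the coin with $a\le1/3$ and $0\le p\le p_c$, and put $\Phi=a^2p(p+a)/(1-p)^2$. There are absolute constants $c,C>0$ such that*
$$\mathrm{Err}_T\le C\Big(\frac{D_0/\eta+\delta^2}{T}+\Phi\,\delta^2\Big),\qquad \mathcal E(\delta)\ge c\,\Phi\,\delta^2 .$$

The proof is in Appendix C. The range $a\le1/3$ contains all stepsizes allowed in Theorem 1 of [1]. Table 2 inverts the result. It confirms the linear part of the original law and replaces the logarithmic part by a constant.

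**Table 2.** The largest $p$ with $\mathcal E(\delta)\le\epsilon$.

| Range of $\epsilon/\delta^2$ | Largest $p$ | Relation |
|---|---|---|
| $O(a^4)$ | $p\asymp\epsilon/(a^3\delta^2)$ | Linear |
| From $a^4$ to a constant | $p/(1-p)\asymp\sqrt\epsilon/(a\delta)$ | Square root |
| Above an absolute constant | $p=p_c$ exactly | Constant |

*Remark 3 (Communication complexity of the coin).* Tuning $\eta$ does not help. A finite floor forces $1-p\ge1-p_c\ge\eta L$. On identical losses that descend with constant slope $2\sqrt\epsilon$ before flattening, FedPD needs $\Omega(D_0/(\eta\epsilon))$ rounds to leave the slope. It therefore makes $\Omega(LD_0/\epsilon)$ communications in expectation, the same order as with no skipping. ∎

*Remark 4 (Communication complexity of the clock).* For the clock, tuning does help. If $\Gamma\le1/2$, Lemmas 1–3 give $\mathrm{Err}_T\le(2D_0/(\eta T)+4\delta^2/a^2)/(1-a)$. For $\delta^2\ll\epsilon$, choose $a=4\delta/\sqrt\epsilon$ and $R=\lfloor\log(2a)/\log(1-a)\rfloor$. Then
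$$O\Big(1+\frac{LD_0}{\epsilon\log(\epsilon/\delta^2)}\Big)$$
communications suffice. The price is a factor of order $\sqrt\epsilon/\delta$ in local computation. ∎

### 3.3 Connection with Other Algorithms

**FedPD with reset.** Suppose that in each communicating round the agents set $\lambda_i^r=0$ before $x_0^r$ is formed. With $R=1$ this is FedProx [18]. It obeys a logarithmic law at a fixed stepsize, but only with the clock.

**Theorem 3.** *Fix $a\in(0,1)$ and $\delta>0$, and consider FedPD with reset. With the coin, $\mathcal E(\delta)<\infty$ if and only if $p\le(1-a)^2$. With the clock, $\mathcal E(\delta)=\delta^2(1-a)^{-(2+o(1))R}$ as $R\to\infty$. Hence, as $\epsilon/\delta^2\to\infty$, the largest period with $\mathcal E(\delta)\le\epsilon$ is*
$$R=(1+o(1))\,\frac{\log(\epsilon/\delta^2)}{2\log\frac1{1-a}} .$$

**FedAvg.** Let each agent take one gradient step of size $\eta$ per round, and let communicating rounds average the models. Measure the error at the average model.

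**Claim 3.1.** *Let $\delta>0$. For FedAvg with the clock, $\mathcal E(\delta)\le(1+a)^{2R}\delta^2$ for every $R$. With the coin, $\mathcal E(\delta)\le8\delta^2$ if $p\le(1+a)^{-2}$, and $\mathcal E(\delta)=\infty$ otherwise.*

Both results are proved in Appendix D.

## 4 Numerical Illustration

We evaluate our formulas at $a=(\sqrt5-1)/8$, the stepsize in Table 2 of [1]. No simulation is involved. Here $p_c\approx0.708$, $p_0\approx0.910$ and $R_c\approx11.13$.

The clock with $R=10$ and the coin with $p=0.9$ communicate equally often. The clock has $\Gamma\approx0.83$, so its floor is $O(\delta^2)$. The coin has an infinite floor, and even under A4 its exponent is only $\theta\approx0.13$.

## 5 Conclusion

The adaptivity of FedPD to similar data is governed by the gain $\eta L(1-\eta L)^{-\tau}$. With a coin, skipping saves at most a constant factor in the worst case, however small $\delta>0$ is. With a clock, a logarithmic saving is available through a smaller stepsize or a dual reset. We have not treated the boundary case $\Gamma\equiv1$, the $o(1)$ term in Case II, or upper bounds for inexact local solves.

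## Appendix A: Proof of the Upper Bounds in Theorem 1

### A.1 Notation

For an $N$-tuple of vectors, write $\|z\|^2=\frac1N\sum_i\|z_i\|^2$. Subtracting the mean does not increase this norm. For $r\ge1$, let $g_i^r=\nabla f_i(x_i^r)$, let $\bar x^r,\bar g^r$ be the averages over agents, and put
$$u_i^r=x_i^r-\bar x^r,\qquad v_i^r=g_i^r-\bar g^r.$$
Set $\bar x^0=x^0$ and $u^0=v^0=0$, and count round $r_0=0$ as communicating. *Block $j$* consists of the rounds $r_{j-1}<r\le r_j$.

Local optimality gives $\lambda_i^{r+1}=-g_i^{r+1}$ and $x_i^{r+1}+\eta g_i^{r+1}=x_{0,i}^r-\eta\lambda_i^r$. Hence $x_0^r=\bar x^r-\eta\bar g^r$ for $r\ge1$, and
$$\bar x^{r+1}+\eta\bar g^{r+1}=\bar x^r,\qquad u^{r+1}+\eta v^{r+1}=\begin{cases}u^r&\text{if round $r$ is skipped,}\\ \eta v^r&\text{if it communicates.}\end{cases} \tag{4}$$
Define
$$W_r=L\|u^r\|,\qquad e^r=\bar g^r-\nabla f(\bar x^r),\qquad m^r=\frac1N\sum_i\nabla f(x_i^r)-\nabla f(\bar x^r),$$
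and $w_i^r=\nabla f(x_i^r)-\nabla f(\bar x^r)-m^r$. Note that $m^r$ and $w^r$ use the global loss.

### A.2 Main Lemmas

**Lemma 1 (descent).** *On every sample path,*
$$(1-a)\sum_{r=1}^T\|\nabla f(x_0^r)\|^2\le\sum_{r=1}^T\Big(\|\nabla f(\bar x^r)\|^2+(1-a)\|\bar g^r\|^2\Big)\le\frac{2D_0}\eta+\sum_{r=1}^T\|e^r\|^2 .$$

**Lemma 2 (disagreement).** *We have $\|e^r\|\le\min\{W_r,\|m^r\|+\delta\}$. Let $c_r=1$ if round $r$ is skipped and $c_r=a$ otherwise. Then*
$$(1-a)^2W_{r+1}^2+a(1-a)\|m^{r+1}\|^2\le(c_rW_r+2a\delta)^2. \tag{5}$$

**Lemma 3 (one block).** *Let $V_j=W_{r_j}$ and $\Gamma_j=a(1-a)^{-\tau_j}$. In the $k$-th round of block $j$ we have $W_r\le a(1-a)^{-k}(V_{j-1}+2\delta/a)$. Moreover,*
$$V_j^2+a\sum_{r\in\text{block }j}\|m^r\|^2\le\Gamma_j^2\,(V_{j-1}+2\delta/a)^2. \tag{6}$$

**Proof of Lemma 1.** Smoothness at $\bar x^r$ and (4) give
$$\frac{f(\bar x^{r-1})-f(\bar x^r)}\eta\ge\langle\nabla f(\bar x^r),\bar g^r\rangle-\frac a2\|\bar g^r\|^2=\frac12\Big(\|\nabla f(\bar x^r)\|^2+(1-a)\|\bar g^r\|^2-\|e^r\|^2\Big). \tag{7}$$
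Summing proves the second inequality. For the first, apply Cauchy–Schwarz to $\|\nabla f(x_0^r)\|\le\|\nabla f(\bar x^r)\|+a\|\bar g^r\|$, and use $1+\frac{a^2}{1-a}\le\frac1{1-a}$. ∎

**Proof of Lemma 2.** A1 gives $\|e^r\|\le W_r$. The tuple $(\nabla f_i(x_i^r)-\nabla f(x_i^r))_i$ has norm at most $\delta$, mean $e^r-m^r$, and centered part $v^r-w^r$. The tuple $(\nabla f(x_i^r)-\nabla f(\bar x^r))_i$ has norm at most $W_r$, mean $m^r$, and centered part $w^r$. Therefore
$$\|e^r-m^r\|\le\delta,\qquad\|v^r-w^r\|\le\delta,\qquad\|w^r\|^2+\|m^r\|^2\le W_r^2. \tag{8}$$
Multiply the second equation of (4) by $L$ and take norms. By (8),
$$0\le W_{r+1}-a\|w^{r+1}\|\le c_rW_r+2a\delta .$$
For $0\le s\le W$ we have
$$(W-as)^2\ge(1-a)^2W^2+2a(1-a)W(W-s)\ge(1-a)^2W^2+a(1-a)(W^2-s^2).$$
Take $W=W_{r+1}$ and $s=\|w^{r+1}\|$, and use (8) again. ∎

**Proof of Lemma 3.** Put $Z_k=(1-a)^{-k}(aV_{j-1}+2\delta)-2\delta$. Then $(1-a)Z_1=aV_{j-1}+2a\delta$ and $(1-a)Z_{k+1}=Z_k+2a\delta$. We claim that, for $r=r_{j-1}+k$ in the block,
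$$W_r^2+a\sum_{r_{j-1}<s\le r}\|m^s\|^2\le Z_k^2 .$$
The case $k=1$ follows from (5). If the claim holds for $k$, then $W_r\le Z_k$, and (5) gives
$$Z_{k+1}^2-W_{r+1}^2-a\|m^{r+1}\|^2\ge\frac{(Z_k+2a\delta)^2-(W_r+2a\delta)^2}{(1-a)^2}\ge Z_k^2-W_r^2 .$$
This proves the claim, which implies both assertions. ∎

### A.3 Proof of the Upper Bounds

Since $\Gamma\not\equiv1$, Jensen's inequality gives $\mathbb E\Gamma^t<1$ for $0<t<\theta$. Also, $\Gamma_j$ is independent of $V_{j-1}$, and the first $T$ rounds lie in the first $T$ blocks.

**Case I.** Let $\kappa=\mathbb E\Gamma<1$. From $V_0=0$ and $V_j\le\Gamma_j(V_{j-1}+2\delta/a)$ we get $\mathbb EV_j^2<\infty$ and $\mathbb EV_j\le\frac{2\delta\kappa}{a(1-\kappa)}$. Taking expectations in (6) and using $\mathbb E\Gamma^2\le1$,
$$a\,\mathbb E\sum_{r\in\text{block }j}\|m^r\|^2\le\mathbb EV_{j-1}^2-\mathbb EV_j^2+\frac{8\delta^2}{a^2(1-\kappa)} .$$
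Sum over $j\le T$, use $\|e^r\|^2\le2\|m^r\|^2+2\delta^2$, and apply Lemma 1.

**Case II.** If $\theta=0$, the bound $\mathcal E(\delta,G)\le G^2$ suffices. Otherwise fix $0<t<\theta$. The recursion for $V_j$ gives $\sup_j\mathbb EV_j^t\le C\delta^t$, by subadditivity if $t\le1$ and by Minkowski's inequality if $t>1$. Here $C$ depends on $a$, $t$ and the schedule. Lemma 3 and a geometric sum then give $\mathbb E\sum_{r\in\text{block }j}W_r^t\le C'\delta^t$.

Under A4 we have $\|e^r\|\le2G$, so $\|e^r\|^2\le(2G)^{2-t}W_r^t$. Lemma 1 yields $\mathcal E(\delta,G)\le C''G^{2-t}\delta^t$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1 and of Claims 2.1–2.2

### B.1 Notation

Replacing $f_i(x)$ by $f_i(Lx)/L$ turns a $1$-smooth problem into an $L$-smooth one and preserves the gradients along the run at fixed $a$. So we take $L=1$ and $\eta=a$. Replacing $f_i(x)$ by $S^2f_i(x/S)$ multiplies all gradients by $S$. Hence
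$$\mathcal E(S\delta,SG)=S^2\mathcal E(\delta,G),\qquad \mathcal E(S\delta)=S^2\mathcal E(\delta). \tag{9}$$
Write $\Gamma_s(k)=s(1-s)^{-k}$, which increases in both $s$ and $k$. Constants in this appendix do not depend on $\delta$.

### B.2 Main Construction

Define four scalar functions, each vanishing at $0$:

- $\phi$ is even, with $\phi'(u)=u$ on $[0,2]$ and $\phi'(u)=32/(u+2)^2$ for $u\ge2$.
- $\psi$ is even. It equals $0$ on $[0,1]$, $3(u-1)^2-2(u-1)^3$ on $[1,2]$, and $1$ on $[2,\infty)$.
- $H'(y)=\max\{-1,\min\{y,1\}\}$.
- $\sigma'(y)=\max\{0,\min\{1,2-|y|\}\}$.

For $0<\gamma\le1/26$ and $0<\delta\le1/8$, put
$$\ell=1-11\gamma>\tfrac12,\qquad b=a(1-13\gamma),\qquad\omega=\delta/\ell\le\tfrac14.$$
Two agents start at the origin of $\mathbb R^2$, with losses
$$f_\pm(u,y)=f(u,y)\mp\delta u,\qquad f(u,y)=-\ell\phi(u)+\gamma\big[H(y)-\psi(u)\sigma(y)\big]. \tag{10}$$

The function $\phi$ is bounded and $1$-smooth. We have $|\psi'|\le\frac32$, $|\psi''|\le6$, $|\sigma|\le\frac32$ and $|\sigma'|,|\sigma''|\le1$. So the bracket is $C^1$ and piecewise smooth, with Hessian entries bounded by $9$, $\frac32$ and $2$. It is therefore $11$-smooth. Thus A1–A4 hold with $L=1$ and $G=3$.

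Since $f_-(u,y)=f_+(-u,y)$, the local models have the form $x_\pm^r=(\pm u_r,y_r)$. Let $v_r=\partial_uf_+(u_r,y_r)$ for $r\ge1$, and $v_0=0$. Then (4) reads
$$y_{r+1}+a\,\partial_yf(u_{r+1},y_{r+1})=y_r,\qquad u_{r+1}+av_{r+1}=\begin{cases}u_r&\text{(skip),}\\av_r&\text{(communicate).}\end{cases}$$
The first left side is strictly increasing in $y_{r+1}$, and the second in $u_{r+1}$.

Call a block *loud* if $|u_r|\ge2$ in one of its rounds, and *quiet* otherwise. Put
$$z_j=\omega+av_{r_j},\qquad\nu=\liminf_{J\to\infty}\frac1J\sum_{j\le J}\Pr(\text{block $j$ is loud}).$$
Then $z_0=\omega$, and $|z_j|\le4$ always.

### B.3 Properties

**Lemma 4.** *If block $j$ is loud, then $\|\nabla f(x_0^{r_j})\|$ and $\|\nabla f(\bar x^{r_j})\|$ are at least $a\gamma^2/2$, and*
$$|z_j|\ge\frac a{4\tau_j^2}-2\omega. \tag{11}$$
*Consequently $\liminf_T\mathrm{Err}_T\ge a^2\gamma^4\nu/(8\,\mathbb E\tau)$.*

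*Proof.* For $y\in[0,1]$ we have $\partial_yf=\gamma(y-\psi(u))$. By induction,
$$y_r=\frac{y_{r-1}+a\gamma\psi(u_r)}{1+a\gamma}\in[0,1],\qquad x_0^r=\big(0,\ (1-a\gamma)y_r+a\gamma\psi(u_r)\big). \tag{12}$$
Also $\|\nabla f(0,y)\|=\gamma y$ on $[0,1]$. So both gradient bounds hold whenever $|u_r|\ge2$.

The increasing map $u\mapsto u+a\,\partial_uf_+(u,y)$ is below $2$ at $u=2$ and above $-2$ at $u=-2$. Hence $|u_r|\ge2$ persists to the end of the block.

Since $|v_r|\le3$, we have $|u_{r_j}|+2\le3(\tau_j+1)+2\le8\tau_j$. Thus $|v_{r_j}|\ge\ell/(2\tau_j^2)-\delta$, which gives (11).

Finally, by the law of large numbers, the first $\lfloor T/(2\mathbb E\tau)\rfloor$ blocks end by round $T$ with probability tending to one. This gives the last assertion. ∎

**Lemma 5.** *Let $0<\rho<1$ and $K_\rho=1/((1-\rho)b)$. If block $j$ is quiet and $|z_{j-1}|\ge K_\rho\omega$, then $|z_j|\ge\rho\,\Gamma_b(\tau_j)|z_{j-1}|$. If $|u_r|\le1$ throughout the block, then $z_j=\omega-\Gamma_{a\ell}(\tau_j)z_{j-1}$.*

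*Proof.* For $|u_r|\le2$ we have $v_r=-\ell(u_r+\omega)-\gamma\psi'(u_r)y_r$. The last term vanishes when $|u_r|\le1$. Otherwise its modulus is at most $\frac32\gamma\le2\gamma|u_r+\omega|$. So
$$v_r=-\ell_r(u_r+\omega),\qquad 1-13\gamma\le\ell_r\le1, \tag{13}$$
with $\ell_r=\ell$ when $|u_r|\le1$.

Thus $(1-a\ell_r)(u_r+\omega)$ equals $z_{j-1}$ in the first round of the block, and $u_{r-1}+\omega$ in later rounds. It follows that
$$z_j=\omega-Bz_{j-1},\qquad B=\frac{a\ell_{r_j}}{\prod_{r\in\text{block }j}(1-a\ell_r)}\ge\Gamma_b(\tau_j)\ge b .$$
Both assertions follow. ∎

**Lemma 6.** *Suppose $\tau$ is not constant and $\Pr(\Gamma_b(\tau)>1)>0$. For each $K\ge1$ there are $n_0$ and $q_0>0$ with the following property for all small $\delta$. Given any $\tau_1,\dots,\tau_j$, with probability at least $q_0$ one of $|z_j|,\dots,|z_{j+n_0}|$ is at least $K\omega$.*

*Proof.* Choose $k\ne k'$ in the support of $\tau$ with $\alpha=\Gamma_{a\ell}(k)>1$, and let $\alpha'=\Gamma_{a\ell}(k')\ne\alpha$. For small $\delta$, a block of length $k$ or $k'$ that starts from $|z|<K\omega$ stays in $|u|\le1$. Indeed, the solution of the linear recursion does so, and the solution is unique.

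Put $z^*=\omega/(1+\alpha)$. By Lemma 5, such a block of length $k$ multiplies $z-z^*$ by $-\alpha$. One of length $k'$ sends $z-z^*$ to $(\alpha-\alpha')z^*-\alpha'(z-z^*)$. So the inequality
$$|z-z^*|\ge\frac{|\alpha-\alpha'|\,z^*}{1+\alpha'}$$
holds either now or after one block of length $k'$. A bounded number of blocks of length $k$ then brings $|z|$ to $K\omega$. This sequence of gaps has probability bounded below. ∎

### B.4 Proof of Case III and Claim 2.2

Since $\mathbb E\tau>R_c$, we can fix $\gamma$ small and $\rho$ close to $1$ so that $\mu=\mathbb E\log(\rho\Gamma_b(\tau))>0$. Let $K=K_\rho$, let $\delta$ be small, and put $I_j=\mathbf 1\{|z_j|\ge K\omega\}$.

We first show that $\liminf_J\frac1J\sum_{j<J}\mathbb EI_j\ge q_1$ for a constant $q_1>0$. If $\tau$ is not constant, this follows from Lemma 6. If $\tau\equiv R$, take $k=R$ in the proof of that lemma. Since $z_0\ne z^*$, some $I_j$ equals $1$. Lemma 5 and (11) then keep all later $I_j$ equal to $1$.

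Let $Y_j=\log\max\{|z_j|,K\omega\}\le\log4$. There are three possibilities for block $j$:

- If $I_{j-1}=0$, then $Y_j\ge Y_{j-1}$.
- If $I_{j-1}=1$ and the block is quiet, Lemma 5 gives $Y_j-Y_{j-1}\ge\log(\rho\Gamma_b(\tau_j))$.
- If the block is loud, (11) gives $Y_j-Y_{j-1}\ge\log\big(a/(48\tau_j^2)\big)$.

So, for a constant $C$,
$$Y_j-Y_{j-1}\ge I_{j-1}\log(\rho\Gamma_b(\tau_j))-C\tau_j\mathbf 1\{\text{block $j$ is loud}\}.$$
Take expectations and average over $j$. Since $Y_j$ is bounded and $\tau_j$ is independent of $I_{j-1}$, for every $n$ we obtain
$$\mu q_1\le C\big(n\nu+\mathbb E[\tau\mathbf 1\{\tau>n\}]\big).$$
Choosing $n$ large bounds $\nu$ below independently of $\delta$. Lemma 4, (9) and monotonicity in $\delta$ prove Case III.

For Claim 2.2, let $\tau\equiv R$. After a loud block, $|z_j|\ge a/(8R^2)$. Each following quiet block multiplies $|z_j|$ by at least $e^\mu$, while $|z_j|\le4$. So from the end $r_*$ of the first loud block, loud blocks recur at intervals bounded independently of $\delta$. By (12), $y_r$ then stays bounded below. Hence $\|\nabla f(x_0^r)\|\ge c_0$ for all $r\ge r_*$, with a constant $c_0\in(0,1]$.

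Now add to both losses the same function of a third coordinate. Choose it $1$-smooth and bounded below, with slope $-1$ on $(-\infty,r_*+2]$. FedPD acts separately on this coordinate, where $x_0^r$ equals $a(r+1)$ for $r\le r_*$. The gradient norm is now at least $c_0$ in every round. Rescale by a factor $S$ with $S^2c_0^2>\epsilon$, starting from a heterogeneity of at most $\delta/S$. ∎

### B.5 Proof of Case II and Claim 2.1

Fix $t\in(\theta,2)$, so that $\mathbb E\Gamma^t>1$. We show that $\nu\ge c\delta^t$ for small $\delta$. If $\tau$ is constant, then $\Gamma>1$ and Section B.4 applies. Otherwise choose $n$, $\gamma$ and $\rho$ such that
$$\kappa=\mathbb E\big[(\rho\Gamma_b(\tau))^t\,\mathbf 1\{\tau\le n\}\big]>1 .$$

We use the method of types. Group the words in $\{1,\dots,n\}^M$ by how often each letter occurs. There are at most $(M+1)^n$ classes. Each class has a probability $\pi$ and a common product $P=\prod_i\rho\Gamma_b(\tau_i)$, and the numbers $\pi P^t$ sum to $\kappa^M$. So for a large fixed $M$, some class satisfies $\pi P^t\ge2$. In particular, $P>1$.

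Let $K=K_\rho(\rho b)^{-M}$, and let $k$ be the least integer with $P^k\omega>4$. Suppose that $|z_j|\ge K\omega$ and that the next $kM$ gaps form $k$ words of this class. Every partial product along these words is at least $(\rho b)^M$. If all these blocks were quiet, Lemma 5 would therefore apply to each of them and give $|z_{j+kM}|\ge P^kK\omega>4$. This is impossible, so one of them is loud.

Combine this with Lemma 6, using that the gaps after a stopping time are again i.i.d. Every window of $n_0+kM$ blocks contains a loud block with probability at least $q_0\pi^k$. Since $P^k\le4P/\omega$,
$$\nu\ge\frac{q_0\pi^k}{n_0+kM}\ge\frac{q_02^k}{n_0+kM}\,P^{-tk}\ge c\,\delta^t .$$

By Lemma 4 and rescaling, for all small $\delta/G$ there is a problem satisfying A1–A4 with $\liminf_T\mathrm{Err}_T\ge c'G^{2-t}\delta^t$. Together with Section A.3, this gives the exponent $\theta$. Letting $G\to\infty$ at fixed $\delta$ gives $\mathcal E(\delta)=\infty$. By (3), it also gives Claim 2.1. ∎

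## Appendix C: Proof of Theorem 2

Let $q=1-p$, and let $\xi_r$ indicate that round $r$ is skipped. Let $\mathbb E_r$ denote expectation given $\xi_1,\dots,\xi_{r-1}$, which determine $x_i^r$ and $x_0^r$. Write $\mathsf{Av}[X]=\frac1T\sum_{r=1}^T\mathbb EX_r$ and $\Delta_T=(D_0/\eta+\delta^2)/T$. The symbol $\lesssim$ hides absolute constants.

Since $1-p_c=a(2-a)/(1-a^2)$ and $a\le1/3$, we have
$$p_c\ge\tfrac38,\qquad1-p_c\le2a,\qquad(1-a)q\ge\tfrac54a .$$

### C.1 Upper Bound

We have $(1-a)-\mathbb Ec_r=(1-a)q-a\ge2q/15$. By (5), $(1-a)W_{r+1}\le c_rW_r+2a\delta$, so $\mathbb EW_r\le15a\delta/q$. Also, $(1-a)^2-\mathbb Ec_r^2=(1-a^2)(p_c-p)$. Summing (5) in expectation therefore gives
$$(1-a^2)(p_c-p)\,\mathsf{Av}[W^2]+a(1-a)\,\mathsf{Av}[\|m\|^2]\le64a^2\delta^2/q .$$

If $p_c-p\ge q/6$, then $\mathsf{Av}[W^2]\lesssim a^2\delta^2/q^2$. Otherwise $q\le\frac65(1-p_c)\le3a$, and $\mathsf{Av}[\|m\|^2]+\delta^2\lesssim a^2\delta^2/q^2$. In both cases, Lemmas 1 and 2 give $\mathrm{Err}_T\lesssim\Delta_T+a^2\delta^2/q^2$. This settles $p\ge1/4$.

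Now let $p<1/4$. Then $p_c-p\ge q/6$, so $M_r=(W_r+2a\delta)/(1-a)$ satisfies $\mathsf{Av}[M^2]\lesssim a^2\delta^2$. Put $S_1=W_1\le3a\delta$ and $S_{r+1}=(1-\xi_r)W_{r+1}$. By (5),
$$W_{r+1}\le\xi_rM_r+S_{r+1},$$
and at most one term on the right is nonzero.

If round $r\ge1$ communicates, (4) gives $u^{r+1}=\eta(v^r-v^{r+1})$. Hence $W_{r+1}\le aL\|x^{r+1}-x^r\|$. Splitting this increment into its mean and centered parts,
$$S_{r+1}^2\le a^2\big(2W_{r+1}^2+2W_r^2+a^2\|\bar g^{r+1}\|^2\big).$$
Lemma 1 gives $(1-a)\mathsf{Av}[\|\bar g\|^2]\le2\Delta_T+\mathsf{Av}[W^2]$. We also have $\mathsf{Av}[W^2]\le p\,\mathsf{Av}[M^2]+\mathsf{Av}[S^2]$. Since $4a^2+a^4/(1-a)<1/2$, these three inequalities yield
$$\mathsf{Av}[W^2]+\mathsf{Av}[\|\bar g\|^2]\lesssim pa^2\delta^2+\Delta_T,\qquad\mathsf{Av}[S^2]\lesssim pa^4\delta^2+\Delta_T. \tag{14}$$

It remains to exploit the randomness of the coin. By (7) and $\|\nabla f(\bar x^{r+1})-\nabla f(\bar x^r)\|\le a\|\bar g^{r+1}\|$,
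$$\frac{f(\bar x^r)-f(\bar x^{r+1})}\eta\ge\|\nabla f(\bar x^{r+1})\|^2+\langle\nabla f(\bar x^r),e^{r+1}\rangle-a\|\bar g^{r+1}\|W_{r+1}-\frac a2\|\bar g^{r+1}\|^2 .$$
For $r\ge1$ we have $\|\mathbb E_re^{r+1}\|\le pM_r+\mathbb E_rS_{r+1}$, so
$$\mathbb E_r\langle\nabla f(\bar x^r),e^{r+1}\rangle\ge-\tfrac14\|\nabla f(\bar x^r)\|^2-2p^2M_r^2-2\,\mathbb E_rS_{r+1}^2 .$$
Sum over $1\le r<T$, add (7) for the first round, and use (14). This gives
$$\mathsf{Av}[\|\nabla f(\bar x)\|^2]\lesssim\Delta_T+p^2a^2\delta^2+pa^3\delta^2 .$$
Finally, $\|\nabla f(x_0^r)\|^2\le2\|\nabla f(\bar x^r)\|^2+2a^2\|\bar g^r\|^2$, and (14) bounds the last term. ∎

### C.2 Lower Bound

Assume $p>0$. By scaling, take $L=1$ and $\delta=2$. On $\mathbb R$, start at $0$ with $f_\pm(x)=x^2/3\pm h(x)$, where
$$h'(x)=\tfrac13\max\{-3,\min\{x,3\}\}-1 .$$
Then A1–A3 hold. On $[-3,3]$ the losses are quadratics, with curvatures $\kappa_+=1$ and $\kappa_-=1/3$ and minimizers $1$ and $-3$. Writing $x_\pm=y\pm u$, we have there
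$$\bar g=(2y+u)/3,\qquad v=(y+2u)/3-1 .$$

The local models never leave $[-3,3]$. In the first round and after a skip, each moves toward its own minimizer without passing it. After a communication,
$$(1+a\kappa_\pm)x_\pm^{r+1}=y_r\pm a(y_r+2u_r)/3,$$
and the right side has modulus at most $(1+a\kappa_\pm)\max\{|y_r|,|u_r|\}\le3(1+a\kappa_\pm)$.

So for $r\ge1$, (4) is the linear system
$$y_{r+1}+a\bar g_{r+1}=y_r,\qquad u_{r+1}+av_{r+1}=pu_r+qav_r+(\xi_r-p)(u_r-av_r). \tag{15}$$
All variables below are bounded. Pass to a subsequence of $T$ along which the averages converge, and let $\mathsf{Av}$ denote the limits.

*Bias.* Put $\beta=a/(q+pa/2)\ge a/(2q)$. Averaging (15) gives $\mathsf{Av}[\bar g]=0$ and $q\,\mathsf{Av}[u]+pa\,\mathsf{Av}[v]=0$. Solving,
$$\mathsf{Av}[u]=p\beta,\qquad\mathsf{Av}[u-av]=\beta,\qquad\mathsf{Av}[x_0]=-p\beta/2 .$$
Hence $\mathsf{Av}[x_0^2]\ge p^2\beta^2/4$.

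*Fluctuation.* Let $\zeta_1=0$ and $\zeta_{r+1}=(1-a)\zeta_r+\xi_r-p$. Then $\mathbb E\zeta_r=0$ and $\mathbb E\zeta_r^2\le pq/a$. Put $Y=\mathsf{Av}[\zeta y]$ and $U=\mathsf{Av}[\zeta u]$. Multiply (15) by $\zeta_{r+1}$ and average. The first equation gives $U=-5Y$, so $\mathsf{Av}[\zeta v]=3U/5$. The second gives
$$U\Big(1-(1-a)p+\tfrac35a\big(1-(1-a)q\big)\Big)=pq\beta .$$
The bracket lies in $(0,2]$, so $|Y|\ge pq\beta/10$. Since $\mathsf{Av}[\zeta x_0]=(1+a)Y$, Cauchy–Schwarz gives $\mathsf{Av}[x_0^2]\ge apq\beta^2/100$.

As $f'(x)=2x/3$, we conclude that
$$\limsup_T\mathrm{Err}_T\gtrsim\frac{a^2p\,(p+aq)}{q^2}\ge\frac\Phi2 .\qquad∎$$

## Appendix D: Proofs for Results in Section 3.3

### D.1 Proof of Theorem 3

With reset, a communicating round has $x_0^r=\bar x^r$, and $\eta v^r$ is replaced by $0$ in (4). Lemma 1 still holds, and so does Lemma 2 with $c_r=0$ in communicating rounds.

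*Upper bounds.* For the clock, (5) gives $W_r\le2\delta(1-a)^{-R}$, so $\mathcal E(\delta)\le4\delta^2(1-a)^{-2R-1}$.

For the coin with $p\le(1-a)^2$, we have $\mathbb Ec_r=\mathbb Ec_r^2=p$. Then (5) gives $\mathbb EW_r\le2\delta/(1-a)$. Summing (5) as in Section C.1 gives $\mathsf{Av}[\|m\|^2]\le12\delta^2/(1-a)^2$. The floor is finite by Lemmas 1 and 2.

*Lower bounds.* Use (10) with $\omega=3(1-b)^k$ and $k$ large. In a quiet block, (13) now gives $u_r+\omega\ge\omega(1-b)^{-k}=3$ in the $k$-th round, which contradicts $|u_r|<2$. So every block of length at least $k$ is loud. The proof of Lemma 4 is unchanged. With $\delta\le\omega$ and (9), it gives
$$\frac{\mathcal E(\delta)}{\delta^2}\ge\frac{a^2\gamma^4}{72\,\mathbb E\tau}\,\Pr(\tau\ge k)\,(1-b)^{-2k}.$$
For the clock, take $k=R$ and note that $b\to a$ as $\gamma\to0$. For the coin with $p>(1-a)^2$, fix $\gamma$ with $p>(1-b)^2$ and let $k\to\infty$. ∎

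### D.2 Proof of Claim 3.1

Let $x_i^r$ be the models at the end of round $r$, after any averaging, and keep the notation of Section A.1. Then (8) holds and $\bar x^{r+1}=\bar x^r-\eta\bar g^r$. Since $a<1$, smoothness gives
$$\sum_{r=0}^T\|\nabla f(\bar x^r)\|^2\le\frac{2D_0}\eta+\sum_{r=0}^T\|e^r\|^2 .$$
If round $r+1$ communicates, $W_{r+1}=0$. Otherwise $W_{r+1}\le W_r+a\|w^r\|+a\delta$. For the clock, this gives $\|e^r\|\le W_r\le(1+a)^R\delta$.

For the coin with $p\le(1+a)^{-2}$, it gives $\mathbb EW_r\le\delta$. By Cauchy–Schwarz and (8),
$$(W_r+a\|w^r\|)^2\le(1+a)^2W_r^2-a(1+a)\|m^r\|^2 .$$
Hence
$$\mathbb EW_{r+1}^2\le\mathbb EW_r^2-\frac a{1+a}\big(\mathbb E\|m^r\|^2-3\delta^2\big).$$
The long-run average of $\mathbb E\|m^r\|^2$ is thus at most $3\delta^2$. That of $\mathbb E\|e^r\|^2$ is then at most $8\delta^2$.

For $p>(1+a)^{-2}$, fix $\gamma$ with $p(1+b)^2>1$, and use (10) with $\omega=3(1+b)^{-k}$. Now
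$$y_{r+1}=(1-a\gamma)y_r+a\gamma\psi(u_r)\in[0,1],$$
and each communication sets $u_r=0$. By (13), while $|u_r|<2$, each skipped round multiplies $u_r+\omega$ by at least $1+b$. So every block with $\tau_j>k$ contains a round with $|u_r|\ge2$, and then $\|\nabla f(\bar x^{r+1})\|\ge a\gamma^2$. Such blocks occur at rate $(1-p)p^k$ per round. Therefore
$$\frac{\mathcal E(\delta)}{\delta^2}\ge\frac{a^2\gamma^4(1-p)}9\,\big(p(1+b)^2\big)^k,$$
which tends to infinity with $k$. ∎
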